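# Dice with Many Faces: Boosting Thresholds for Unbounded Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (2025a) showed that, for any cost on $k$ labels, a weak learner can be boosted down to the nearest of at most $2^k$ thresholds, and in general no further. Everything that boosting gains therefore lies in the gaps between thresholds. We ask whether these gaps survive when the number of labels is unbounded, as it is for strings, sets of tags, or leaves of a taxonomy.

For costs with finitely many values, the answer is governed by a combinatorial parameter, the *depth*. Hierarchical costs have finite depth, and so do edit distance, Jaccard and $F_1$ losses on outputs of bounded length over any vocabulary. For all such costs we prove that the thresholds are well-ordered and that the overhead of boosting is independent of the number of labels. If the cost is rational, so is the optimal loss of every concept class. The gaps, however, shrink at an Ackermannian rate in the depth, and our upper and lower bounds are one level apart. Finally, we classify costs by their multi-output versions. Either the cost or its negative has finite depth, and all but countably many guarantees can be improved, or there is an interval on which no guarantee can be improved.

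**Keywords:** Boosting, cost-sensitive learning, structured prediction, zero-sum games, well-orders.

## 1 Introduction

Many prediction tasks have no fixed number of labels. A product is filed in a taxonomy whose categories keep multiplying. An image receives a few tags from an open vocabulary. A spoken command is transcribed as a short sequence of words. In each case a nearly correct answer earns partial credit, and the rule for assigning credit stays the same as the label set grows.

Bressan et al. (2025a) determined what boosting achieves for an arbitrary cost $w$ on $k$ labels. Each set $J$ of labels gives a threshold $V_J(w)$, the loss of the best die when the true label is known to lie in $J$. A learner with loss $z$ can be boosted to the largest threshold not exceeding $z$, and no booster can always do better.

For the 0-1 loss the thresholds are $0,\frac12,\frac23,\frac34,\dots$ (Brukhim et al., 2023). Thus a loss of $0.6$ can be boosted to $0.5$ however many labels there are. For other costs, up to $2^k$ thresholds share the unit interval. If they become dense as $k$ grows, then in the limit boosting gains nothing. This leads to our question:

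> *For which costs do the gaps between boosting thresholds survive an unbounded number of labels? And how wide are they?*

To our knowledge this question has not been studied beyond the 0-1 loss. We answer it for costs that take finitely many values.

- *Costs of finite depth.* Above every $z$ there is an interval free of thresholds, whose length does not depend on the label set (Theorem A). Hence the thresholds are well-ordered, and boosting works even with infinitely many labels. A similar gap holds for multi-objective losses (Theorem B).

- *The width of the gaps.* For a hierarchy with $d$ levels, the thresholds have order type $\omega^{\omega^{d-1}}$, and their gaps shrink at level $d-1$ of the Ackermann hierarchy or faster (Theorem C). Theorem A shows that they never shrink faster than level $d$.

- *A classification.* The multi-output versions of $w$ all keep their gaps exactly when $w$ or $-w$ has finite depth. Otherwise the thresholds become dense in an interval (Theorem D).

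**Organization of the manuscript.** Section 2 states the results. Section 3 treats costs of finite depth, Section 4 treats hierarchies, and Section 5 proves the classification. Appendix A discusses earlier work.

## 2 Main Results

The domain $\mathcal X$ and the label set $\mathcal Y$ are finite or countable. A *cost* is a function $w:\mathcal Y^2\to[0,1]$ with $w(y,y)=0$, where $w(\ell,y)$ is the price of predicting $\ell$ when the truth is $y$. **All costs and matrices in this paper take finitely many values.** We extend them bilinearly to distributions. The value $\operatorname{val}(G)$ of a matrix $G$ refers to the game in which the row player minimizes.

A predictor is a map $h:\mathcal X\to\Delta_{\mathcal Y}$. Its loss for a target $f$ and a distribution $\mathcal D$ is $\mathbb E_{x\sim\mathcal D}\,w(h(x),f(x))$. A *$(w,z)$-learner* for $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ achieves loss at most $z+\epsilon$ with probability at least $1-\delta$ from $m_0(\epsilon,\delta)$ examples, for every $f\in\mathcal F$ and every $\mathcal D$. We do not restrict running time.

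For a finite nonempty $J\subseteq\mathcal Y$ let
$$V_J(w)=\min_{p\in\Delta_{\mathcal Y}}\max_{q\in\Delta_J}w(p,q).$$
This game has finitely many distinct rows, so the minimax theorem applies. Let $\Theta(w)$ be the set of all these *thresholds*, and put
$$\lfloor z\rfloor_w=\sup\big(\Theta(w)\cap[0,z]\big).$$
For finite $\mathcal Y$, Bressan et al. (2025a) prove that every $(w,z)$-learner can be boosted to a $(w,\lfloor z\rfloor_w)$-learner.

We write $g^{(n)}$ for the $n$-fold iterate of $g$. The Ackermann hierarchy is given by $A_1(n)=2^n$ and $A_{j+1}(n)=A_j^{(n)}(1)$. Thus $A_2(n)$ is a tower of $n$ twos.

### 2.1 Costs of finite depth

Build a list of labels one at a time, so that each new label raises the worst-case cost of some prediction. The depth measures how long this can continue.

**Definition 1 (Depth).** A *chain of length $d$* in a matrix $G$ consists of columns $y_0,\dots,y_d$ and rows $\ell_1,\dots,\ell_d$ such that
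$$G(\ell_i,y_i)>G(\ell_i,y_j)\qquad\text{for all }0\le j<i\le d.$$
The *depth* of a set of columns is the supremum of the lengths of chains whose columns lie in it. The depth of $G$ is the depth of the set of all its columns.

For 0/1 matrices this is essentially the semi-ladder index of Fabiański et al. (2019). The 0-1 loss has depth 1. Two further families cover many structured prediction losses.

- The *hierarchical cost* on $\mathbb N^d$ is $w_d(\ell,y)=1-\operatorname{lcp}(\ell,y)/d$, where $\operatorname{lcp}$ is the length of the longest common prefix.

- Let $\mathcal Y$ consist of strings of length at most $s$ over any vocabulary. Call $w$ a *matching cost* if extra matches never hurt. That is, $w(\ell,y)\le w(\ell,y')$ whenever $|y|=|y'|$ and $\ell_a=y'_b$ implies $\ell_a=y_b$ for all positions $a,b$. Examples are normalized Hamming and edit distance, and the Jaccard and $F_1$ losses on sets of at most $s$ tags.

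**Proposition 2.** *The cost $w_d$ has depth at most $d$. Every matching cost has finite depth, bounded in terms of $s$ alone.*

**Theorem A (Boosting with any number of labels).** *For every finite $W\subset[0,1]$, every $d\ge1$ and every $z\ge0$ there is $\gamma>0$ such that both claims hold for every cost $w$ with values in $W$ and depth at most $d$.*

- ***There is a gap above $z$:*** *no threshold of $w$ lies in $(z,z+\gamma)$.*
- ***$(w,z)$ is boostable to $\lfloor z\rfloor_w$:*** *every $(w,z)$-learner can be boosted to a $(w,\lfloor z\rfloor_w)$-learner in $O(\ln(m)/\gamma^2)$ rounds, using $m=\widetilde O\big(m_0(\frac\gamma4,\frac12)\frac{\ln(1/\delta)}{\epsilon\gamma^2}\big)$ examples.*

*Moreover, if $d\ge2$ and $W\cup\{z\}\subset\frac1N\mathbb Z$, one can take $1/\gamma\le A_d\big((32dN^3)^d\big)$.*

Define the *optimal loss* of a class as the infimum of those $z$ for which it has a $(w,z)$-learner.

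**Corollary 3.** *Let $w$ have finite depth. The optimal losses of concept classes are exactly the points of the closure $\overline{\Theta(w)}$, and the infimum is always attained. This set is well-ordered, hence countable. If $w$ takes rational values, all its points are rational.*

For instance, under edit distance on strings of bounded length, every irrational guarantee can be strictly improved, even over an infinite vocabulary.

Now consider costs $\boldsymbol w=(w_1,\dots,w_r)$ and bounds $\boldsymbol z\in[0,1]^r$. A $(\boldsymbol w,\boldsymbol z)$-learner meets all $r$ guarantees at once. For $\alpha\in\Delta_r$ put $w_\alpha=\sum_i\alpha_iw_i$ and $z_\alpha=\sum_i\alpha_iz_i$. A set $J$ is *avoided* if $V_J(w_\alpha)>z_\alpha$ for some $\alpha$. By Bressan et al. (2025a, Section 4), this means that the guarantee is not $J$-dice-attainable. Their multi-objective booster builds lists containing no avoided set, using one run for each of up to $2^k$ sets.

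**Theorem B (Multi-objective losses).** *For all $W,d,r,\boldsymbol z$ there is $\gamma>0$ with the following property. Let $\mathcal Y$ be finite, and let $w_1,\dots,w_r$ have values in $W$ and depth at most $d$. Then every avoided set $J$ satisfies $V_J(w_\alpha)\ge z_\alpha+\gamma$ for some $\alpha$. Moreover, every $(\boldsymbol w,\boldsymbol z)$-learner yields a list learner whose lists contain no avoided set and miss the true label with probability at most $\epsilon$. The overhead does not depend on $|\mathcal Y|$.*

### 2.2 The width of the gaps

The bound on $1/\gamma$ in Theorem A is enormous. Hierarchical classification shows that it has to be.

**Theorem C (Hierarchical costs).** *The set $\Theta(w_d)$ has order type $\omega^{\omega^{d-1}}$. For $d\ge2$ the following claims hold.*

- ***Near the top:*** *if $n\ge1$ is an integer and $1-\frac1{dn}\le z<1$, some threshold lies in $\big(z,\,z+1/A_{d-1}(n+1)\big]$.*
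- ***In the bulk:*** *if $\frac2d\le z<1$, some threshold lies in $\big(z,\,z+1/A_{\lfloor zd\rfloor-1}(3)\big]$.*

Taking $N=dn$ and $z=1-1/N$ forces $1/\gamma\ge A_{d-1}(N/d+1)$ in Theorem A. We do not know whether level $d$ or $d-1$ is correct for general costs. This lower bound concerns the gaps, and hence how much boosting can gain. It is not a bound on oracle calls.

With two levels the thresholds begin $0,\frac14,\frac13,\frac38,\dots,\frac12,\frac47,\frac35,\dots$, so every loss below $\frac47$ can be boosted to $\frac12$. With ten levels, every gap above $\frac12$ has width at most $1/A_4(3)$, and $A_4(3)$ is a tower of $65536$ twos.

### 2.3 A classification

Infinite depth alone need not produce many thresholds, since one safe prediction can dominate all the others. Its effect appears in multi-output problems. For $t\ge1$ let
$$w^t(\ell,y)=\frac1t\sum_{c=1}^tw(\ell_c,y_c),\qquad \ell,y\in\mathcal Y^t.$$
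Let $\Theta_t(w)$ be the union of the threshold sets of $w^t$ restricted to finite label sets $\mathcal Y'\subseteq\mathcal Y^t$. Here $\mathcal Y'$ is the set of valid outputs.

**Theorem D (Classification).** *For every cost $w$:*

1. *All the sets $\Theta_t(w)$ are well-ordered if and only if $w$ has finite depth.*
2. *All the sets $\Theta_t(w)$ are reverse well-ordered if and only if $-w$ has finite depth.*
3. *If both depths are infinite, some $\Theta_t(w)$ is dense in an interval.*

In the first two cases $\overline{\Theta_t(w)}$ is countable. Every $z$ outside it can be boosted to some $z'<z$ that works for all label sets $\mathcal Y'$. In the third case, for all $z'<z$ in the interval, some class over a finite label set has a $(w^t,z)$-learner and no $(w^t,z')$-learner (Lemma 7).

| Finite depth | Thresholds | Example |
|---|---|---|
| both $w$ and $-w$ | finitely many | any cost on finitely many labels |
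| only $w$ | well-ordered | 0-1 loss, hierarchies, edit distance |
| only $-w$ | reverse well-ordered | $\mathbb I\{\ell=-y\}$ on $\mathbb Z\setminus\{0\}$ |
| neither | dense in an interval | $w_+\mathbb I\{\ell>y\}+w_-\mathbb I\{\ell<y\}$ on $\mathbb N$, with $w_+\ne w_-$ |

The last example is a multiple of the 0-1 loss when $w_+=w_-$. Thus any asymmetry between overestimates and underestimates changes the answer.

## 3 Costs of Finite Depth

Matrices with at most $n$ columns and entries in $W$ have only finitely many values, so they have a gap above $z$. We approximate an arbitrary game by one with $n$ columns, with an error smaller than that gap. The difficulty is that improving the approximation increases $n$, which shrinks the gap. Finite depth makes this process stop. Gottlob et al. (2020) used a refinement scheme of this kind for fractional edge covers.

### 3.1 A covering lemma

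Fix a matrix $G$ of depth at most $d$, where $d\ge1$. For a nonempty set $P$ of columns write $\bar G(\ell,P)=\max_{y\in P}G(\ell,y)$.

A nonempty $Q\subseteq P$ is *deficient* in $P$ if $\bar G(\ell,Q)<\bar G(\ell,P)$ for some row $\ell$. Such a set has smaller depth than $P$, because any chain in $Q$ extends by $\ell$ and a column attaining $\bar G(\ell,P)$.

Call $P$ *$M$-spread* if there are $y_1,\dots,y_M\in P$, not necessarily distinct, such that every row $\ell$ satisfies $G(\ell,y_j)=\bar G(\ell,P)$ for all but at most $d$ indices $j$.

**Lemma 4.** *Every nonempty $P$ is $M$-spread or is a union of at most $M^d$ deficient subsets.*

*Proof.* For nonempty $S\subseteq P$ let
$$\langle S\rangle=\{y\in P: G(\ell,y)\le\bar G(\ell,S)\text{ for all }\ell\}.$$
If $S$ is deficient, so is $\langle S\rangle$. Choose $y_1,\dots,y_M\in P$ in turn, with $y_j\notin\langle S\rangle$ for every deficient $S\subseteq\{y_1,\dots,y_{j-1}\}$ of size at most $d$. If some choice is impossible, then at most $M^d$ deficient sets $\langle S\rangle$ cover $P$.

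Otherwise, suppose that some row falls below its maximum over $P$ at indices $j_0<\dots<j_d$. Then $Q=\{y_{j_0},\dots,y_{j_d}\}$ and all its nonempty subsets are deficient. Hence $y_{j_i}\notin\langle\{y_{j_0},\dots,y_{j_{i-1}}\}\rangle$ for $1\le i\le d$. This gives a chain of length $d$ in $Q$, whose depth is less than $d$. The contradiction shows that $P$ is $M$-spread. ∎

**Lemma 5.** *Let $M:\mathbb N\to\mathbb N$ be nondecreasing, and define*
$$g_0(n)=n+M(n)^d,\qquad g_j(n)=g_{j-1}^{(n+1)}(n),\qquad K=g_{d-1}(g_0(1)).$$
*Every nonempty set $J$ of columns is a union of $n$ sets that are $M(n)$-spread, for some $n$ with $g_0(n)\le K$.*

*Proof.* Start with the single part $J$. While there are $n$ parts and one of them is not $M(n)$-spread, split it by Lemma 4. The step leaves at most $g_0(n)$ parts, and the new parts have smaller depth than the one they replace.

Consider a run of consecutive steps that starts with at most $n$ parts and splits only parts of depth at most $j$. We claim that the run is finite, and that every part count $n'$ in it satisfies $g_0(n')\le g_j(n)$.

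For $j=0$ there are no steps, since a part of depth 0 has no deficient subset. For $j\ge1$ the run creates no part of depth $j$, so at most $n$ steps split such a part. These steps cut it into at most $n+1$ runs covered by the induction hypothesis. If one of these starts with at most $s$ parts, its counts satisfy $g_0(n')\le g_{j-1}(s)$, so the next starts with at most $g_{j-1}(s)$ parts. Iterating proves the claim.

After the first step, if there is one, there are at most $g_0(1)$ parts, all of depth at most $d-1$. The claim with $j=d-1$ completes the proof. ∎

### 3.2 A minimax theorem with a gap

**Lemma 6.** *For all $W,d,z$ as in Theorem A there is an integer $K$ with the following property. Let $G$ have entries in $W$ and depth at most $d$, and let $J$ be a nonempty, possibly infinite, set of columns. Then exactly one of the following holds.*

1. *Some finitely supported $p$ satisfies $G(p,y)\le\bar v\le z$ for all $y\in J$, where $\bar v$ is the value of a matrix with entries in $W$ and at most $K$ columns.*
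2. *Some finitely supported $q\in\Delta_J$ satisfies $G(\ell,q)\ge z+1/K$ for all rows $\ell$.*

*If $d\ge2$ and $W\cup\{z\}\subset\frac1N\mathbb Z$, one can take $K\le A_d((32dN^3)^d)$.*

*Proof.* The alternatives are incompatible, as evaluating $G(p,q)$ shows.

Up to repeated rows, there are finitely many matrices with entries in $W$ and at most $n$ columns. Choose a nonincreasing $\xi(n)>0$ such that none of them has value in $(z,z+\xi(n))$. Apply Lemma 5 with $M(n)=\lceil2d/\xi(n)\rceil$ to get $J=P_1\cup\dots\cup P_n$. Let $q_i$ be uniform over the sequence witnessing that $P_i$ is spread. For every row $\ell$,
$$G(\ell,y)\le\bar G(\ell,P_i)\ \text{ for }y\in P_i,\qquad G(\ell,q_i)\ge\bar G(\ell,P_i)-\frac{\xi(n)}2.\tag{1}$$

Let $\bar v$ be the value of the $n$-column matrix $\bar G=(\bar G(\ell,P_i))_{\ell,i}$, whose entries lie in $W$. It has finitely many distinct rows, so it has finitely supported optimal strategies $p$ and $\bar q$.

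If $\bar v\le z$, the first inequality in (1) gives alternative 1. Otherwise $\bar v\ge z+\xi(n)$. By the second inequality, $q=\sum_i\bar q(i)\,q_i$ then satisfies $G(\ell,q)\ge z+\xi(n)/2$ for all $\ell$. Since $K\ge M(n)\ge2/\xi(n)$, this is alternative 2.

We turn to the explicit bound. After scaling by $N$, the value of an $n$-column game is attained at a vertex of a linear program in $n+1$ variables, with integer coefficients of absolute value at most $N$. By Cramer's rule its denominator is at most $(n+1)!\,N^{n+1}$. As $Nz$ is an integer, we may take $\xi(n)=((n+1)N)^{-(n+2)}$.

Then $n_0:=g_0(1)=1+(16dN^3)^d$. For $n\ge n_0$ we have $M(n)\le(n+1)^{2n+5}$, and so
$$g_0(n)\le2^{n^2(2n+6)}\le A_1^{(2)}(n).$$
Note that $A_j^{(i)}(n)\le A_j^{(i)}(A_{j+1}(n))=A_{j+1}(n+i)$. Hence, if $g_{j-1}\le A_j^{(2)}$ on $[n_0,\infty)$, then on the same range
$$g_j(n)\le A_j^{(2n+2)}(n)\le A_{j+1}(3n+2)\le A_{j+1}^{(2)}(n).$$
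By induction, $K\le A_d(3n_0+2)\le A_d((32dN^3)^d)$. ∎

In particular, the values of all finite submatrices of $G$ avoid $(z,z+1/K)$. Since this holds for every $z$, they contain no infinite decreasing sequence. They are therefore well-ordered, and so is their closure.

### 3.3 Boosting a $(w,z)$-learner

*Proof of Theorem A.* Take $\gamma=1/K$ from Lemma 6. This gives the first claim and the explicit bound. For the second claim we use the list construction of Bressan et al. (2025a, Section 5.1), with Lemma 6 supplying the margin and the final die.

Given a sample $(x_i,y_i)_{i=1}^m$, set
$$T=\Big\lceil\frac{32\ln m}{\gamma^2}\Big\rceil,\quad \eta=\sqrt{\frac{2\ln m}T},\quad \widehat m=m_0\Big(\frac\gamma4,\frac12\Big),\quad L=\Big\lceil\log_2\frac{2T}\delta\Big\rceil.$$
In round $t$, let $\mathcal D_t(i)$ be proportional to $\exp\big(\eta\sum_{s<t}w(h_s(x_i),y_i)\big)$. Call the weak learner on $L$ independent samples of size $\widehat m$ from $\mathcal D_t$, and let $h_t$ be the output with the least loss under $\mathcal D_t$. Finally, put
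$$p^x=\frac1T\sum_{t=1}^Th_t(x),\qquad\mu(x)=\{y:w(p^x,y)\le z+\gamma/2\}.$$

*The lists contain the true label.* With probability at least $1-\delta/2$, every $h_t$ has loss at most $z+\gamma/4$ under $\mathcal D_t$. The weights are those of Hedge, whose regret is at most $\frac{\ln m}\eta+\frac{\eta T}2\le\frac{\gamma T}4$ (Freund and Schapire, 1997). So on this event $y_i\in\mu(x_i)$ for all $i$.

We generalize by sample compression (Littlestone and Warmuth, 1986). Fix the internal randomness of all $TL$ calls. Then $\mu$ is described by one call and $\widehat m$ indices per round, which gives at most $(Lm^{\widehat m})^T$ descriptions. Fix a description. The probability that its list misses the true label on mass greater than $\epsilon$, yet contains the labels of all the remaining examples, is at most $e^{-\epsilon(m-T\widehat m)}$. The union bound is at most $\delta/2$ for $m$ as in the statement. Thus, with probability at least $1-\delta$,
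$$\Pr_{x\sim\mathcal D}[f(x)\notin\mu(x)]\le\epsilon.$$

*Each list has a good die.* Let $v=\lfloor z\rfloor_w$. Every finite nonempty $J\subseteq\mu(x)$ has $V_J(w)\le z+\gamma/2$, as witnessed by $p^x$. By the first claim $V_J(w)\le z$, and so $V_J(w)\le v$.

If $\mu(x)$ is nonempty, apply Lemma 6 to it with $v$ in place of $z$. Alternative 2 is impossible, so some die costs at most $v$ against every label in $\mu(x)$. Predict with this die, and arbitrarily if $\mu(x)$ is empty. The loss is at most $v+\epsilon$. ∎

The next lemma is known for finite $\mathcal Y$ (Bressan et al., 2025a). We include the usual no-free-lunch argument, which covers all $\mathcal Y$.

**Lemma 7.** *For finite nonempty $J$, the class $J^{\mathbb N}$ has optimal loss $V_J(w)$.*

*Proof.* The optimal die attains $V_J(w)$. Conversely, take a $(w,z)$-learner and let $m=m_0(\epsilon,\delta)$. Let $\mathcal D$ be uniform on $[n]$, and draw the labels independently from an optimal $q\in\Delta_J$. On an unseen point, every prediction has expected cost at least $V_J(w)$. Hence $(1-m/n)V_J(w)\le z+\epsilon+\delta$. Let $n\to\infty$, and then $\epsilon,\delta\to0$. ∎

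*Proof of Corollary 3.* Well-ordering was noted after Lemma 6.

Let $v$ be the optimal loss of a class, and let $\gamma$ be the gap above $v$. The class has a $(w,v+\gamma/2)$-learner, which boosts to $\lfloor v+\gamma/2\rfloor_w=\lfloor v\rfloor_w$. Hence $v=\lfloor v\rfloor_w\in\overline{\Theta(w)}$, and $v$ is attained.

Conversely, let $v\in\overline{\Theta(w)}$. Because of the gap above $v$, we have $v=\sup_nV_{J_n}(w)$ for some finite sets $J_n$. Consider the class of all $f$ on $\mathbb N^2$ with $f(n,i)\in J_n$ for all $n,i$. Rolling the optimal die for $J_n$ at $(n,i)$ achieves loss at most $v$. Lemma 7 excludes anything smaller.

Finally, apply Lemma 6 to each $J_n$ with $z=v$. It gives numbers $\bar v_n$ with $V_{J_n}(w)\le\bar v_n\le v$, all in one finite set. So $v$ equals some $\bar v_n$. This is the value of a finite game whose entries are values of $w$, and it is rational if they are. ∎

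### 3.4 Multi-objective losses

*Proof of Theorem B.* Stack the costs into the matrix $G((i,\ell),y)=w_i(\ell,y)$. Its depth is at most $rd$. Indeed, a longer chain has $d+1$ rows with the same $i$, and their columns together with $y_0$ form a chain of length $d+1$ in $w_i$.

For a matrix $B$ with rows $(i,\ell)$, put
$$B_\alpha(\ell,\cdot)=\sum_i\alpha_iB((i,\ell),\cdot),\qquad\Gamma(B)=\max_{\alpha\in\Delta_r}\big(\operatorname{val}(B_\alpha)-z_\alpha\big).$$
If $B$ has $n$ columns, $\Gamma(B)$ depends only on which $r\times n$ blocks occur as $\ell$ varies. So there is a nonincreasing $\xi(n)>0$, independent of $\mathcal Y$, such that $\Gamma(B)\notin(0,\xi(n))$ whenever $B$ has entries in $W$ and at most $n$ columns.

Cover $J$ by Lemma 5, with $rd$ in place of $d$ and $M(n)=\lceil2rd/\xi(n)\rceil$. By (1), for every $\alpha$,
$$\operatorname{val}(\bar G_\alpha)-\xi(n)/2\le V_J(w_\alpha)\le\operatorname{val}(\bar G_\alpha).$$
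If $J$ is avoided then $\Gamma(\bar G)>0$, hence $\Gamma(\bar G)\ge\xi(n)$. So some $\alpha$ has $V_J(w_\alpha)-z_\alpha\ge\xi(n)/2\ge1/K=:\gamma$.

Take a finite $\gamma/4$-net of $\Delta_r$ in $\ell_1$. For each $\alpha$ in the net, the learner is a $(w_\alpha,z_\alpha)$-learner. Build its lists as in Section 3.3, with $\epsilon$ and $\delta$ divided by the size of the net, and intersect them. Every nonempty subset $J$ of a resulting list has $V_J(w_\alpha)-z_\alpha\le\gamma/2$ on the net. This quantity is 1-Lipschitz in $\alpha$, so it is at most $3\gamma/4$ everywhere. Hence $J$ is not avoided. ∎

### 3.5 Examples

The following Ramsey argument is that of Fabiański et al. (2019) for positive Boolean combinations.

**Lemma 8.** *Let $G_1,\dots,G_t$ have finite depth. Suppose that $G(\ell,y)>G(\ell,y')$ always implies $G_c(\ell,y)>G_c(\ell,y')$ for some $c$. Then the depth of $G$ is bounded in terms of $t$ and the depths of the $G_c$.*

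*Proof.* Given a chain in $G$, color each pair $j<i$ by some $c$ with $G_c(\ell_i,y_i)>G_c(\ell_i,y_j)$. A set of $n+1$ indices whose pairs all have color $c$ gives a chain of length $n$ in $G_c$. Apply Ramsey's theorem. ∎

*Proof of Proposition 2.* In a chain for $w_d$, the labels $y_0,\dots,y_{i-1}$ share a prefix of $\ell_i$ that $y_i$ does not have. So the common prefix of the labels gets strictly shorter at each step, and there are at most $d$ steps.

For a matching cost, let $G_{ab}(\ell,y)$ be 0 if $\ell_a$ and $y_b$ exist and are equal, and 1 otherwise. Two columns of $G_{ab}$ that vanish in the same row are identical, so $G_{ab}$ has depth at most 1. The matrices $|y|$ and $-|y|$ have depth at most $s$. Apply Lemma 8 to these $s^2+2$ matrices. ∎

## 4 Hierarchical Costs

This section proves Theorem C. We first compute the thresholds, then their order type, and then their spacing.

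For finite nonempty $J\subset\mathbb N^d$ let
$$R(J)=\max_p\min_{y\in J}\mathbb E_{\ell\sim p}\operatorname{lcp}(\ell,y),$$
and let $\mathcal C_d$ be the set of all numbers $1/R(J)$. Then $\Theta(w_d)=\{1-\frac1{dc}:c\in\mathcal C_d\}$.

**Lemma 9.** *We have $\mathcal C_1=\{1,2,\dots\}$. The set $\mathcal C_{d+1}$ consists of all nonempty finite sums of numbers $c/(1+c)$ with $c\in\mathcal C_d$.*

*Proof.* For each first symbol $a$ occurring in $J$, let $J_a$ be the set of corresponding suffixes, with $R=0$ for the empty suffix. A die that starts with $a$ with probability $\pi_a$ can guarantee $\pi_a(1+R(J_a))$ on labels starting with $a$, and no more. Equalizing these quantities gives
$$\frac1{R(J)}=\sum_a\frac1{1+R(J_a)}.\tag{2}$$
The sets $J_a$ are arbitrary, so the lemma follows. ∎

Equation (2) says that $R(J)$ is the effective resistance between the root and the leaves of the prefix tree of $J$.

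### 4.1 The order type

We use the following bounds of Carruth (1942). For well-ordered $A,B\subset\mathbb R$, the order type of $A\cup B$ is at most the natural sum of their types, and that of $A+B$ is at most their natural product.

The set $\mathcal C_1$ has type $\omega$. Suppose $\mathcal C_d$ has type $\tau=\omega^{\omega^{d-1}}$. Then so does $\mathcal B=\{c/(1+c):c\in\mathcal C_d\}$, which lies in $[\frac1{d+1},1)$ and has supremum 1.

*Upper bound.* The $m$-fold sums of $\mathcal B$ have type at most $\omega^{\omega^{d-1}m}$. A bounded part of $\mathcal C_{d+1}$ involves finitely many $m$, so its type is below $\omega^{\omega^d}$. Hence $\mathcal C_{d+1}$ has type at most $\omega^{\omega^d}$.

*Lower bound.* We claim that the $m$-fold sums in $(m-\epsilon,m)$ have type at least $\tau^m$, for every $\epsilon>0$. For $m=1$ this holds because every nonempty final segment of a power of $\omega$ has the full type.

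For the induction step, take $b\in\mathcal B\cap(1-\epsilon,1)$ and let $b^+$ be its successor in $\mathcal B$. Adding $b^+$ to the $m$-fold sums in $(m-(b^+-b),m)$ gives a set of type at least $\tau^m$ inside $(m+b,m+b^+)$. These intervals are disjoint and are arranged in type $\tau$. This proves the claim.

Since $\sup_m\tau^m=\omega^{\omega^d}$, the two bounds agree. ∎

### 4.2 The spacing

We apply the greedy method for unit fractions (Sylvester, 1880) at every level of the tree.

**Lemma 10.** *Let $d\ge2$ and $x\ge0$. There is $c\in\mathcal C_d$ with*
$$0<c-x\le1/A_{d-1}(\lfloor x\rfloor+1).$$
*If $d\ge3$ and $x\ge1$, then also $c-x\le1/A_{d-2}(3)$.*

*Proof.* Let $m=\lfloor x\rfloor+1$ and $u_0=1/(m-x)\ge1$. For $i=1,\dots,m$, let $c_i$ be the least element of $\mathcal C_{d-1}$ exceeding $u_{i-1}-1$. Put $\theta_i=c_i-(u_{i-1}-1)>0$, and define $u_i$ by
$$\frac1{u_i}=\frac1{u_{i-1}}-\frac1{1+c_i},\qquad\text{that is,}\qquad u_i=u_{i-1}+\frac{u_{i-1}^2}{\theta_i}.$$
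By Lemma 9, $\mathcal C_d$ contains
$$c=\sum_{i=1}^m\frac{c_i}{1+c_i}=m-\frac1{u_0}+\frac1{u_m}=x+\frac1{u_m}.$$

If $d=2$, then $\theta_i\le1$. So $u_i\ge2u_{i-1}$ and $u_m\ge A_1(m)$.

If $d\ge3$, induction gives $1/\theta_i\ge A_{d-2}(\lfloor u_{i-1}\rfloor)$, and hence $u_i\ge1+A_{d-2}(\lfloor u_{i-1}\rfloor)$. Therefore $u_m\ge A_{d-2}^{(m)}(1)=A_{d-1}(m)$. Also $u_1\ge3$, so $u_m\ge A_{d-2}(3)$ when $m\ge2$. ∎

*Proof of Theorem C.* The order type was computed in Section 4.1.

Near the top, apply Lemma 10 to $x=\frac1{d(1-z)}\ge n$. The threshold $1-\frac1{dc}$ exceeds $z$ by $\frac{c-x}{dcx}\le c-x$.

In the bulk, let $h=\lfloor zd\rfloor+1\in[3,d]$ and $x=1/(h-zd)\ge1$. Take $c=1/R(J)\in\mathcal C_h$ from Lemma 10, and prepend a fixed string of length $d-h$ to every label of $J$. By (2), this adds $d-h$ to $R(J)$. The resulting threshold is $(h-1/c)/d$, which exceeds $z$ by $\frac{c-x}{dcx}\le1/A_{h-2}(3)$. ∎

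## 5 The Classification

This section proves Theorem D. We find simple matrices inside any cost of infinite depth, show that their sums yield thresholds, and construct sums whose values are dense.

A *pattern* of $G$ is a finite matrix of the form $G(\varphi(i),\psi(j))$, for arbitrary maps $\varphi$ and $\psi$. Let $H_n(a,b,c)$ be the $n\times n$ matrix with $a$ below the diagonal, $b$ on it, and $c$ above it.

**Lemma 11.** *A matrix $G$ has infinite depth if and only if there are $a,b,c$ with $b>a$ such that every $H_n(a,b,c)$ is a pattern of $G$. Consequently, $G$ has finite depth if and only if $G^\top$ does.*

*Proof.* Such a pattern gives a chain of length $n-1$. Conversely, given a long chain, color each pair $1\le j<i$ by
$$\big(G(\ell_i,y_j),\,G(\ell_i,y_i),\,G(\ell_j,y_i)\big).$$
Take a large monochromatic set and discard its first index. This gives a pattern $H_n(a,b,c)$ with $b>a$. There are finitely many triples, so one of them works for every $n$.

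For the last claim, transposing $H_n(a,b,c)$ and then reversing the order of its rows and columns returns the same matrix. ∎

### 5.1 From sums of patterns to thresholds

In a cost, every true label is also an available prediction, and these extra rows could lower the value of a game. We attach tags that make them useless.

**Lemma 12.** *Let $w\not\equiv0$ and $u\ge1$. There are $t$ and $C$ such that $(\operatorname{val}(G)+C)/t\in\Theta_t(w)$ for every sum $G$ of $u$ patterns of $w$.*

*Proof.* Choose labels $a,b$ with $\beta=w(a,b)>0$. Put $\beta'=w(b,a)$, $s=\lceil4/\beta\rceil$ and $\kappa=\lceil2u/\beta\rceil$. Let $\sigma_0=(b,\dots,b)\in\mathcal Y^s$. For $e\in[s]$, let $\sigma_e$ be $\sigma_0$ with its $e$-th entry changed to $a$.

Suppose the truth is $\sigma_e$ with $e$ uniform in $[s]$, and sum the costs over coordinates. The prediction $\sigma_0$ always costs $\beta'$. Every $\sigma_{e'}$ with $e'\in[s]$ has expected cost
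$$(1-1/s)(\beta+\beta')\ge\beta'+\beta/2.$$

Write $G(i,j)=\sum_{c=1}^uw(\varphi_c(i),\psi_c(j))$ and set $t=u+\kappa s$. Let $\mathcal Y'$ consist of two kinds of labels:

- for each row $i$, the tuple $(\varphi_c(i))_c$ followed by $\kappa$ copies of $\sigma_0$;
- for each column $j$ and each $e\in[s]$, the tuple $(\psi_c(j))_c$ followed by $\kappa$ copies of $\sigma_e$.

Let $J$ be the set of labels of the second kind, and let $V_J$ be its threshold for $w^t$ on $\mathcal Y'$. An optimal row strategy for $G$ shows that $tV_J\le\operatorname{val}(G)+\kappa\beta'$.

Conversely, draw $j$ from an optimal column strategy and, independently, $e$ uniformly. Predictions of the first kind have expected total cost at least $\operatorname{val}(G)+\kappa\beta'$. Those of the second kind cost at least $\kappa\beta'+\kappa\beta/2$, and $\kappa\beta/2\ge u\ge\operatorname{val}(G)$. So $tV_J=\operatorname{val}(G)+\kappa\beta'$. ∎

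### 5.2 Two ways to fill an interval

**Lemma 13.** *If $a\ne c$ and every $H_n(a,b,c)$ is a pattern of $w$, then some $\Theta_t(w)$ is dense in an interval.*

*Proof.* Take odd rows and even columns to remove the diagonal, and reverse both orders if $a>c$. It follows that
$$\min(a,c)+|a-c|\cdot\mathbb I\{\varphi(i)\le\psi(j)\}$$
is a pattern of $w$ for all integer-valued $\varphi,\psi$. For $1\le m\le n$ and $i,j\in[n]$,
$$\mathbb I\{(j-i)\bmod n<m\}=\mathbb I\{i\le j\}+\mathbb I\{j-i<m\}+\mathbb I\{j-i<m-n\}-1.$$
The matrix on the left has $m$ ones in each row and column, so its value is $m/n$. Thus sums of three patterns have values $3\min(a,c)+|a-c|(1+m/n)$. These are dense in an interval, and Lemma 12 applies. ∎

An *equality matrix* is a finite matrix of the form $\mathbb I\{\varphi(i)=\psi(j)\}$. This includes every 0/1 matrix with at most one 1 in each row, or at most one 1 in each column.

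**Lemma 14.** *Let $\beta,\beta'>0$. Suppose that $a+\beta E$ and $a'-\beta'E$ are patterns of $w$ for every equality matrix $E$. Then some $\Theta_t(w)$ is dense in an interval.*

*Proof.* We encode a sparse linear system as a game, in the spirit of Dantzig (1951). Fix an integer multiple $\lambda\ge64\beta$ of $\beta'$. Fix $\theta\in[\frac34,\frac78]$ such that $\theta\lambda$ is an integer multiple of $\beta$.

Given $x\in\{0,1\}^n$, form a directed graph from two paths $s_1\to\dots\to s_n$ and $t_n\to\dots\to t_1$, adding the edge $s_j\to t_j$ whenever $x_j=1$. Index rows and columns by the vertices and one extra symbol $0$, and define
$$G(i,j)=\beta\,\mathbb I\{i=t_1\}+\beta\,\mathbb I\{j=s_1\}-\lambda\,\mathbb I\{i=j\ne0\}+\theta\lambda\,\mathbb I\{i\to j\}.$$
The first three indicators are equality matrices, and the fourth is a sum of two. So, up to an additive constant, $G$ is a sum of $u=2+\lambda/\beta'+2\theta\lambda/\beta$ patterns. Neither $u$ nor the constant depends on $n$ or $x$.

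For each vertex $v$ set
$$p_v=\frac\beta\lambda\sum_{\pi:\,s_1\leadsto v}\theta^{|\pi|},\qquad q_v=\frac\beta\lambda\sum_{\pi:\,v\leadsto t_1}\theta^{|\pi|},$$
where the sums run over directed paths, including those of length 0. At most $L+1$ paths of length $L$ start at $s_1$, and at most $L+1$ end at $t_1$. Each vector therefore has total mass at most $\frac\beta\lambda(1-\theta)^{-2}\le1$. Put the remaining mass on $0$.

For every vertex $j$ we have
$$\lambda p_j=\beta\,\mathbb I\{j=s_1\}+\theta\lambda\sum_{i\to j}p_i.$$
Hence $G(p,j)=\beta p_{t_1}$ for every column $j$, including $0$. Symmetrically, $G(i,q)=\beta q_{s_1}=\beta p_{t_1}$ for every row $i$. The path from $s_1$ to $t_1$ through the edge $s_j\to t_j$ has length $2j-1$, so
$$\operatorname{val}(G)=\frac{\beta^2}{\lambda\theta}\sum_{j=1}^nx_j\theta^{2j}.$$
Since $\theta^2\ge\frac12$, greedy expansion shows that the sums $\sum_jx_j\theta^{2j}$ are dense in $[0,\theta^2/(1-\theta^2)]$. Apply Lemma 12. ∎

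### 5.3 Proof of Theorem D

Every element of $\Theta_t(w)$ is the value of a finite submatrix of $w^t$. If $w$ has finite depth, so does $w^t$ by Lemma 8. These values are then well-ordered by Lemma 6.

If $-w$ has finite depth, so does $1-(w^t)^\top$ by Lemmas 8 and 11. Since $\operatorname{val}(1-G^\top)=1-\operatorname{val}(G)$ for finite $G$, Lemma 6 shows that $\Theta_t(w)$ is reverse well-ordered.

For the remaining claims, apply Lemma 11 to each of $w$ and $-w$ that has infinite depth. If a resulting triple has $a\ne c$, then Lemma 13 gives a set $\Theta_t(w)$ that is dense in an interval. Such a set is neither well-ordered nor reverse well-ordered, and we are done. So assume that each triple has $a=c$.

- If $w$ has infinite depth, it has all patterns $a+\beta E$, for some $a$ and some $\beta>0$. The values $\operatorname{val}(a+\beta I_n)=a+\beta/n$ decrease strictly. By Lemma 12, some $\Theta_t(w)$ is not well-ordered.
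- If $-w$ has infinite depth, then $w$ has all patterns $a'-\beta'E$, for some $a'$ and some $\beta'>0$. The values $a'-\beta'/n$ increase strictly, so some $\Theta_t(w)$ is not reverse well-ordered.
- If both depths are infinite, Lemma 14 applies. ∎

## Appendix A. Related Work

### A.1 Multiclass and cost-sensitive boosting

Brukhim et al. (2023) identified the thresholds of the 0-1 loss and boosted with no dependence on the number of labels. The thresholds $V_J(w)$, and the passage from weak learners to lists to dice, are due to Bressan et al. (2025a). Their margin is positive because a finite label set has finitely many subsets. Theorem A bounds it uniformly over all label sets.

Bressan et al. (2025b) characterize the guarantees attainable for a given class by a finite family of $J$-cube dimensions. Bressan et al. (2026) give adaptive boosters for sets of binary guarantees. Our question concerns where the thresholds lie as the label set grows.

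### A.2 Values of structured games

Chung et al. (1988) showed that the fractional covering numbers of hypergraphs of bounded rank form a discrete set. The closest precedent for Lemma 6 is due to Gottlob et al. (2020). They prove that if any $c$ edges share boundedly many vertices, then a fractional edge cover of bounded weight can be replaced by one of bounded support that obeys the same weight bound. Their proof also refines a small linear program and uses the discreteness of its possible values.

Their hypothesis implies finite depth for the matrix $\mathbb I\{y\notin\ell\}$. Lemma 6 assumes only finite depth, allows any finite set of entries, and gives an explicit gap. Theorem C shows that Ackermannian growth is unavoidable in this generality.

Well-ordered sets of reals with large order types also arise as success probabilities in inductive inference (Ambainis, 2008) and as fusible numbers (Erickson et al., 2022). The latter likewise have extremely small gaps. We use no results from these two works.
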